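\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Deq}{D^{\mathrm{eq}}}

\begin{document}

\title{Dimensionality bounds for linear networks and a maximum-entropy characterization of block-GOE connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power spectra and autocovariances are measured on one or two neurons at a time, whereas dimensionality belongs to the whole population. Both kinds of observables are known for block-\emph{Gaussian orthogonal ensemble} (block-GOE) networks. We ask what the first kind implies about the second in an arbitrary stable linear network driven by independent unit white noises. The network-averaged power spectrum alone gives an explicit upper bound on the frequency-dependent effective dimensionality, attained by symmetric networks. In particular, a spectral divergence $|\omega-\omega_C|^{-\nu}$ with $0<\nu<2$ forces a collapse at least as fast as $|\omega-\omega_C|^{2-\nu}$, and the block-GOE exponent $3/2$ is the smallest that its spectrum allows. Among all large networks with the same autocovariance of excitatory--inhibitory pairs, the block-GOE network has the greatest stationary entropy and the greatest equal-time dimensionality. For cross-coupling $\kappa>0$, every norm-bounded entropy maximizer asymptotically has the block form and the semicircle law. Higher moments show a threshold. Among rotation-invariant networks with bounded covariance and the same pair autocovariance, the subcritical block-GOE network minimizes the $k$-th moment of the covariance eigenvalues, $k=3,4,\dots$, if and only if $\kappa\le\tan(\pi/k)$.
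\end{abstract}

\maketitle

\section{Introduction.}

Calvo \emph{et al.}~\cite{calvo} introduced block-GOE connectivity to model criticality that is confined to a frequency band. Grammenos and Hristopulos~\cite{GH} then computed its main observables in the large-$N$ limit. At the edge of instability the \emph{network-averaged power spectrum} (NAPS) diverges as $|\omega-\omega_C|^{-1/2}$, and the \emph{normalized effective dimensionality} (NED) vanishes as $|\omega-\omega_C|^{3/2}$. These laws come from two moment calculations, both of which use the special form of the connectivity. Many other networks have the same power spectrum. Must their dimensionality collapse too, and does anything distinguish the block-GOE network among them?

Earlier work computes dimensionality within chosen ensembles~\cite{hu,clark1,tiberi,clark2,feng}. The closest in spirit is that of Clark \emph{et al.}~\cite{clark2}, who show for a nonlinear random-mode model that connectivity structure can lower the dimensionality while leaving single-neuron statistics unchanged. A second line of work fixes the stationary distribution of a diffusion. It shows that irreversible drift shortens correlation times~\cite{duncan}, and it bounds correlation times and power spectra variationally~\cite{dgs,dechant}. The non-oscillatory case of our time-domain inequality is this acceleration principle read backwards. We know of no earlier ensemble-independent bound on NED in terms of NAPS, and of no extremal characterization of the oscillatory block architecture.

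We obtain three results for stable linear networks with independent unit white noises. First, NAPS determines a ceiling on NED, which implies a sharp inequality between their critical exponents. The block-GOE exponents satisfy it with equality. Second, once the autocovariance of excitatory--inhibitory pairs is fixed, the block-GOE network maximizes entropy and equal-time dimensionality. For $\kappa>0$ and bounded connectivity, maximal entropy forces the four blocks to be, asymptotically and after a rotation, multiples of one symmetric matrix. Third, within the rotation-invariant class with bounded covariance, extremality of the subcritical network extends to the $k$-th moment exactly when $k\arctan\kappa\le\pi$.

\section{Theoretical framework.}

A \emph{network} is a real $N\times N$ matrix $L=I-gW$ whose eigenvalues have positive real parts. Its activity is the stationary solution of
\begin{equation}
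\dot x=-Lx+\xi,\qquad \langle\xi(t)\xi(t')^*\rangle=I\,\delta(t-t'). \label{eq:ou}
\end{equation}
A \emph{complex network} is defined in the same way, with complex $L$ and $\xi$. No randomness, symmetry or normality of $L$ is assumed. We write $\Tr_N=N^{-1}\Tr$ and $\|X\|_2^2=\Tr_N[X^*X]$, and $\|X\|$ is the operator norm. The spectral density matrix $S(\omega)$ and the equal-time covariance $C>0$ satisfy
\begin{equation}
S(\omega)^{-1}=(L-\iu\omega)^*(L-\iu\omega),\qquad LC+CL^*=I. \label{eq:lyap}
\end{equation}
A subscript $N$ labels the members of a sequence of networks, whose sizes need not exhaust the integers.

\begin{definition}[NAPS and NED]
We set $P(\omega)=\Tr_N[S(\omega)]$ and $D(\omega)=P(\omega)^2/\Tr_N[S(\omega)^2]$. A function $P:\mathbb R\to(0,\infty]$ is \emph{admissible} if it is continuous and $\omega^2P(\omega)\to1$ as $|\omega|\to\infty$.
\end{definition}

\begin{definition}[Equal-time dimensionality and entropy]
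We set $\Deq=(\Tr_N C)^2/\Tr_N[C^2]$ and $\Sigma=\Tr_N\log C$. The entropy per neuron of the stationary law is $(\Sigma+\log 2\pi e)/2$.
\end{definition}

For $N=2n$, pair neuron $j$ of the first population with neuron $j+n$ of the second, and put
\begin{equation}
\psi_j=\frac{x_j+\iu x_{j+n}}{\sqrt2},\qquad E=\begin{bmatrix}0&-I\\ I&0\end{bmatrix},\qquad \Pi=\frac{I-\iu E}{2}.
\end{equation}
The matrix $E$ multiplies $\psi$ by $\iu$, and $\Pi$ is an orthogonal projection with $E\Pi=\iu\Pi$. A network is \emph{rotation invariant} if it commutes with $E$. In that case $\psi$ is the activity of a complex network $L_c$ of size $n$, and we call $L$ the \emph{real form} of $L_c$.

\begin{definition}[Pair autocovariance]
For any network of even size and $\tau\ge0$,
\begin{equation}
c(\tau)=\frac1n\sum_{j=1}^n\big\langle\psi_j(t+\tau)\overline{\psi_j(t)}\big\rangle=2\Tr_N[\Pi e^{-\tau L}C].
\end{equation}
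Its Laplace transform is $\hat c(\zeta)=2\Tr_N[\Pi(L+\zeta)^{-1}C]$ for $\re\zeta\ge0$.
\end{definition}

The real part of $c$ is the network-averaged autocovariance of Ref.~\cite{GH}, and the imaginary part records the phase lag within a pair. By the Cauchy--Schwarz inequality, $|c(\tau)|\le c(0)=\Tr_NC$.

In this notation, the block-GOE network with proximity to instability $\eta$ and cross-coupling $\kappa\ge0$ is
\begin{equation}
L=I-(I+\kappa E)H,\qquad H=\frac\eta2\begin{bmatrix}J&0\\0&J\end{bmatrix}, \label{eq:block}
\end{equation}
where $J$ is a GOE matrix with limiting spectrum $[-2,2]$. Its covariance is $C=\frac12(I-H)^{-1}$. Let $\rho_\eta$ be the semicircle law on $[-\eta,\eta]$. The limiting pair autocovariance is
\begin{equation}
c_{\eta,\kappa}(\tau)=\int\frac{e^{-\tau[1-(1+\iu\kappa)h]}}{2(1-h)}\,\dd\rho_\eta(h). \label{eq:cgoe}
\end{equation}
The value $\eta=1$ stands for the limit $\eta\to1^-$, taken after $N\to\infty$.

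Put $\theta=\arctan\kappa$ and $\beta_\pm=\pi/4\mp\theta/2$. For $\eta=1$ and $\kappa>0$, Lemmas 1 and 3 of Ref.~\cite{GH} can be written as
\begin{equation}
\begin{aligned}
P(\omega)&\sim q_\pm|\omega-\kappa|^{-1/2}, & q_\pm&=\sqrt{2\cos\theta}\,\sin\beta_\pm,\\
D(\omega)&\sim d_\pm|\omega-\kappa|^{3/2}, & d_\pm&=8q_\pm\cos^2\beta_\pm,
\end{aligned} \label{eq:known}
\end{equation}
where the upper sign refers to $\omega\downarrow\kappa$ and the lower sign to $\omega\uparrow\kappa$.

\section{Theoretical contributions}

We begin in the frequency domain, where only NAPS is prescribed, and then turn to the time domain, where the pair autocovariance is prescribed.

\subsection{Normalized effective dimensionality}

Let $P$ be admissible and put $u=1/P$. At a frequency where $P$ is finite and differentiable, define the \emph{ceiling} $D^\star$ by
\begin{equation}
\frac1{D^\star(\omega)}=\sup_{\omega'\ne\omega}\frac{u(\omega')-u(\omega)-u'(\omega)(\omega'-\omega)}{(\omega'-\omega)^2}. \label{eq:ceiling}
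\end{equation}
Letting $\omega'\to\infty$ shows that $D^\star\le1$.

\begin{theorem}[NAPS bounds NED]\label{thm:ned}
(a) Every real or complex network satisfies $D(\omega)\le D^\star(\omega)$. If $P_N\to P$ pointwise, with $P$ admissible, finite and differentiable at $\omega$, then $\limsup D_N(\omega)\le D^\star(\omega)$, where $D^\star$ is the ceiling of $P$.

(b) For a real network and $\omega\ne0$,
\begin{equation}
D(\omega)\,\frac{\dd(1/P)}{\dd(\omega^2)}\le1, \label{eq:recip}
\end{equation}
with equality if and only if $L$ is symmetric. Symmetric networks have $D(\omega)=D^\star(\omega)$ for all $\omega\neq0$.

(c) Let $P$ be admissible, finite and differentiable at $\omega_0$, and let $0<d<D^\star(\omega_0)$. There is a sequence of normal complex networks, not necessarily bounded in norm, with $P_N\to P$ pointwise and $D_N(\omega_0)\to d$.
\end{theorem}

Appendix~\ref{app:ned} contains the proof. It shows that $1/P$ is a lower envelope of parabolas, and that the parabola touching at $\omega$ has leading coefficient $1/D(\omega)$. A sharp peak of $P$ is a cusp of $1/P$, which only narrow parabolas can enter. The next theorem makes this quantitative. We write $f\asymp g$ when $f/g$ stays between two positive constants.

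\begin{theorem}[Inequality between critical exponents]\label{thm:exp}
Suppose that $P_N\to P$ and $D_N\to D$ pointwise in a punctured neighborhood of $\omega_C$. If $P(\omega)\asymp|\omega-\omega_C|^{-\nu}$ with $\nu>0$, then
\begin{equation}
D(\omega)=O\big(|\omega-\omega_C|^{2-\nu}\big).
\end{equation}
Thus $D(\omega)\asymp|\omega-\omega_C|^{\delta}$ requires $\nu+\delta\ge2$. Conversely, every pair $\nu,\delta>0$ with $\nu+\delta\ge2$ occurs, at any prescribed $\omega_C$, for a sequence of real networks of bounded norm.
\end{theorem}

This is proved in Appendix~\ref{app:exp}. The block-GOE pair $(\nu,\delta)=(1/2,3/2)$ lies on the boundary of the allowed region, so every network with this spectrum collapses at least as fast. The critical i.i.d.\ Gaussian network has $(\nu,\delta)=(2,4)$~\cite{hu,GH}. Its spectrum $\omega^{-2}$ has ceiling $D^\star=1$ and gives no sign of its collapse. We can also compare amplitudes.

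\begin{lemma}[Optimal collapse amplitude]\label{lem:amp}
For the critical block-GOE spectrum with $\kappa>0$, we have $D^\star(\omega)\sim d^\star_\pm|\omega-\kappa|^{3/2}$, where
\begin{equation}
\frac{d_\pm}{d_\pm^\star}=4\cos\Big(\frac\pi4\mp\frac\theta2\Big)\cos^3\Big(\frac\pi4\pm\frac\theta6\Big). \label{eq:ratio}
\end{equation}
The constants $d^\star_\pm$ are optimal for real networks in the following sense. For each $d'<d^\star_\pm$ there are frequencies $\omega_1$ arbitrarily close to $\kappa$, on the corresponding side, each with a sequence of real networks that has this limiting spectrum and $\lim D_N(\omega_1)\ge d'|\omega_1-\kappa|^{3/2}$.
\end{lemma}

See Appendix~\ref{app:amp} for the proof. The four angles in Eq.~\eqref{eq:ratio} sum to $\pi$, so by concavity of $\log\cos$ the ratio is below one. It tends to one as $\kappa\to0$. At the value $\kappa=1.1$ simulated in Ref.~\cite{GH}, it is about $0.82$ above the critical frequency and $0.73$ below.

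\subsection{Entropy and equal-time dimensionality}

For the equal-time covariance, the block-GOE network is exactly extremal at every $\kappa$. The reason is the following inequality for finite networks.

\begin{lemma}[Covariance inequality]\label{lem:cov}
For every network of even size, every $\kappa\in\mathbb R$ and every $s\ge0$,
\begin{equation}
\Tr_N\big[C^2(I+2sC)^{-1}\big]\ \ge\ \frac12\re\Big[(1+\iu\kappa)^2\,\hat c\big(s+\iu\kappa(1+s)\big)\Big]. \label{eq:cov}
\end{equation}
Equality holds for all $s$ if $L=I-(I+\kappa E)H$ with $H$ symmetric and commuting with $E$.
\end{lemma}

\begin{theorem}[Maximum entropy and rigidity]\label{thm:max}
Let $0<\eta\le1$, $\kappa\ge0$ and $r=\sqrt{1-\eta^2}$. Let $L_N$ be any sequence of networks of even size with $c_N(\tau)\to c_{\eta,\kappa}(\tau)$ for every $\tau\ge0$.

(a) We have
\begin{equation}
\limsup\Deq_N\le\frac{2r}{1+r},\qquad \limsup\Sigma_N\le-\log(1+r)-\frac{1-r}{2(1+r)}. \label{eq:max}
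\end{equation}
Both bounds are the values of the block-GOE network.

(b) Suppose that $\kappa>0$ and $\sup_N\|L_N\|<\infty$. Suppose also that $\Sigma_N$ converges to its bound, or that $\eta<1$ and $\Deq_N$ converges to its bound. Then there are real symmetric matrices $H_N$, commuting with $E$, whose eigenvalue distributions converge to $\rho_\eta$ and for which
\begin{equation}
\big\|L_N-I+(I+\kappa E)H_N\big\|_2\to0. \label{eq:rigid}
\end{equation}
\end{theorem}

Both statements are proved in Appendix~\ref{app:max}. The competitors in Theorem~\ref{thm:max} may be non-normal and may have four unrelated blocks. Rotation invariance is part of the conclusion.

The matrix $H_N$ is the real form of a Hermitian matrix. An orthogonal change of coordinates that commutes with $E$ therefore brings it to the form in Eq.~\eqref{eq:block}, with $J$ symmetric and asymptotically semicircular. Such a change preserves all our observables, so they cannot determine the eigenvectors of $J$.

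\begin{remark}\label{rem:range}
Let $0<\eta<1$. The pair autocovariance does not determine the network: every value in $(0,2r/(1+r)]$ is the limit of $\Deq_N$ for some sequence with $c_N\to c_{\eta,\kappa}$. The phase lag within pairs is also needed. If $\kappa>0$ and only $\re c_N\to\re c_{\eta,\kappa}$ is required, then the first bound in Eq.~\eqref{eq:max} fails. Both facts are shown in Appendix~\ref{app:rem}.
\end{remark}

\subsection{Higher moments of the covariance eigenvalues}

Since $\Tr_NC=c(0)$ is prescribed, maximizing $\Deq$ means minimizing $\Tr_N[C^2]$. One might expect the block-GOE network to minimize every higher moment as well. Whether it does depends on the strength of the oscillation.

\begin{theorem}[Threshold for higher moments]\label{thm:mom}
Let $0<\eta<1$, $\kappa\ge0$, and let $k\ge3$ be an integer. The inequality
\begin{equation}
\liminf\Tr_N[C_N^k]\ \ge\ \int\frac{\dd\rho_\eta(h)}{[2(1-h)]^k} \label{eq:mom}
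\end{equation}
holds for every sequence of rotation-invariant networks with $\sup_N\|C_N\|<\infty$ and $c_N\to c_{\eta,\kappa}$ pointwise if and only if
\begin{equation}
\kappa\le\tan(\pi/k).
\end{equation}
Above the threshold it is violated by a sequence of normal networks of bounded norm.
\end{theorem}

Appendix~\ref{app:mom} contains the proof. The right-hand side of Eq.~\eqref{eq:mom} is the block-GOE value, and the threshold does not depend on $\eta$. For example, at $\kappa=1.1$ the network is extremal for the third moment but not for the fourth. At $\kappa=2$ it is no longer extremal for the third.

\section{Conclusions}

In the linear model~\eqref{eq:ou}, local statistics limit collective dimensionality. The $|\omega-\omega_C|^{-1/2}$ peak found in Ref.~\cite{GH} implies a dimensional collapse whatever the connectivity, and the block-GOE network collapses with the smallest permitted exponent. The architecture of Ref.~\cite{calvo}, originally motivated by the Wilson--Cowan model, also solves a variational problem: it has maximal entropy for its pair autocovariance.

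Equations~\eqref{eq:recip} and~\eqref{eq:cov} hold at finite $N$ and involve only covariances of the activity. A violation would exclude every stable connectivity in Eq.~\eqref{eq:ou}. It would point to nonlinearity, unobserved neurons, or a different noise.

Two questions remain open. The optimizers in Theorem~\ref{thm:ned}(c) are complex and depend on the frequency, and we have not found the exact ceiling for real networks with a general spectrum. We also do not know whether the positive half of Theorem~\ref{thm:mom} holds for noninteger $k>2$, or without rotation invariance.

\appendix

\section{Notation for normal networks}\label{app:normal}

Let $\mu$ be a finite measure with compact support in $\re z>0$. Put
\begin{equation}
P_\mu(\omega)=\int\frac{\dd\mu(z)}{|z-\iu\omega|^2},\qquad Q_\mu(\omega)=\int\frac{\dd\mu(z)}{|z-\iu\omega|^4},\qquad \dd\sigma(z)=\frac{\dd\mu(z)}{2\re z}.
\end{equation}
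If $\mu$ has mass one, take diagonal complex networks whose entries lie in its support and whose empirical distributions converge to $\mu$. The first two normalized moments of $S(\omega)$ then converge to $P_\mu$ and $Q_\mu$, uniformly in $\omega$.

The real form of $L_c$ is unitarily equivalent to $L_c\oplus\overline{L_c}$. Its spectral moments at $\omega$ are therefore the averages of those of $L_c$ at $\pm\omega$. For the real forms of the diagonal networks above,
\begin{equation}
c_N(\tau)\to\int e^{-\tau z}\,\dd\sigma(z),\qquad \Tr_N[C_N^k]\to\int(2\re z)^{1-k}\,\dd\sigma(z). \label{eq:normal}
\end{equation}

\section{Bounds on the normalized effective dimensionality}

\subsection{Proof of Theorem~\ref{thm:ned}}\label{app:ned}

\paragraph{The upper bound.}
Let $M(\omega)=S(\omega)^{-1}$ and $X_\omega=S(\omega)/P(\omega)$. Then $\Tr_NX_\omega=1$ and $M(\omega)X_\omega=u(\omega)I$. Expanding the square gives
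\begin{equation}
\big\|(L-\iu\omega')(X_\omega-X_{\omega'})\big\|_2^2=\Tr_N[X_\omega M(\omega')X_\omega]-u(\omega').
\end{equation}
The trace on the right is a quadratic polynomial in $\omega'$ with leading coefficient $\Tr_N[X_\omega^2]=1/D(\omega)$. It lies above $u$ and touches $u$ at $\omega'=\omega$, which fixes its other two coefficients. Hence
\begin{equation}
u(\omega)+u'(\omega)(\omega'-\omega)+\frac{(\omega'-\omega)^2}{D(\omega)}-u(\omega')=\big\|(L-\iu\omega')(X_\omega-X_{\omega'})\big\|_2^2\ge0. \label{eq:parabola}
\end{equation}
This proves $D\le D^\star$.

For a sequence, pass to a subsequence along which $D_N(\omega)$ tends to its upper limit $d$, and assume $d>0$. The parabolas in Eq.~\eqref{eq:parabola} are nonnegative, so $u_N'(\omega)^2\le4u_N(\omega)/D_N(\omega)$. Along a further subsequence they converge to a parabola with leading coefficient $1/d$ that lies above $u$ and touches it at $\omega$. Its slope there is $u'(\omega)$, so $d\le D^\star(\omega)$. This proves (a).

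For a real network, $S(-\omega)=\overline{S(\omega)}$ and $u$ is even. Setting $\omega'=-\omega$ in Eq.~\eqref{eq:parabola} gives $1/D\ge u'(\omega)/(2\omega)$, with equality exactly when $M(\omega)=M(-\omega)$. Since $M(\omega)-M(-\omega)=2\iu\omega(L-L^\top)$, this proves (b).

\paragraph{Attainment.}
The idea is to use weakly damped oscillators to fill in a spectrum without affecting a chosen frequency.

\begin{lemma}\label{lem:fill}
Let $P$ be admissible. Let $\mu$ be a finitely supported measure of mass less than one, with $P_\mu\le P$ and $P_\mu(\omega_0)=P(\omega_0)$. Then there are normal complex networks with $P_N\to P$ pointwise and $D_N(\omega_0)\to P_\mu(\omega_0)^2/Q_\mu(\omega_0)$. They can be chosen real if $P$ is even and $\mu$ is invariant under conjugation.
\end{lemma}

\begin{proof}
The function $P-P_\mu$ is nonnegative and vanishes at $\omega_0$. By truncating it and multiplying by cutoffs, we obtain continuous, compactly supported functions $f_j\ge0$ that vanish near $\omega_0$ and converge to it pointwise. In the symmetric case we take them even.

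Let $\mu_j$ be the measure $\pi^{-1}a_jf_j(b)\,\dd b$ on the line $z=a_j+\iu b$. Then $P_{\mu_j}$ is the Poisson integral of $f_j$ at height $a_j$. For fixed $j$ and $a_j\to0$, it converges uniformly to $f_j$, while the mass of $\mu_j$ and $Q_{\mu_j}(\omega_0)$ are $O(a_j)$. Choose $a_j$ so that all three errors are below $1/j$.

For large $j$, complete $\mu+\mu_j$ to a probability measure by an atom at $z=j$. This atom adds at most $j^{-2}$ to either spectral moment. By Appendix~\ref{app:normal}, some finite network reproduces both moments of the resulting measure to within $1/j$. In the symmetric case its real form does so too.
\end{proof}

If $0<d<D^\star(\omega_0)$, the parabola
\begin{equation}
p(\omega)=u(\omega_0)+u'(\omega_0)(\omega-\omega_0)+\frac{(\omega-\omega_0)^2}{d} \label{eq:p}
\end{equation}
lies strictly above $u\ge0$ except at $\omega_0$, where it is positive. Hence $p(\omega)=[a^2+(\omega-b)^2]/d$ with $a>0$. An atom $\mu$ of mass $d$ at $a+\iu b$ has $P_\mu=1/p$ and $P_\mu^2/Q_\mu=d$. Lemma~\ref{lem:fill} now proves (c).

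\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Write $\varepsilon=|\omega-\omega_C|$. Adding Eq.~\eqref{eq:parabola} at $\omega'=\omega\pm A\varepsilon$, with $A>1$, and passing to the limit gives
\begin{equation}
D(\omega)\big[u(\omega+A\varepsilon)+u(\omega-A\varepsilon)-2u(\omega)\big]\le2A^2\varepsilon^2
\end{equation}
for small $\varepsilon$. By hypothesis $c_1\varepsilon^\nu\le u(\omega)\le c_2\varepsilon^\nu$. Fix $A$ with $c_1(A-1)^\nu\ge2c_2$. The bracket is then at least $2c_2\varepsilon^\nu$, which proves the bound.

For the converse, choose an integer $k$ with $2k>\nu+\delta$, so that $k\ge2$. For $0<a<1$, take the $k\times k$ Jordan block with diagonal $a+\iu\omega_C$ and superdiagonal $b\in(0,1)$, where $b^{2k-2}=a^{2k-\nu-\delta}$. With $m=a^2+\varepsilon^2$, it has
\begin{equation}
\Tr S=\sum_{j=0}^{k-1}(k-j)\frac{b^{2j}}{m^{j+1}}\asymp\frac1m+\frac{a^{2k-\nu-\delta}}{m^k},\qquad \Tr[S^2]\asymp(\Tr S)^2.
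\end{equation}
Form direct sums in which the distribution of $a$ converges to $\delta a^{\delta-1}\dd a$. The two limiting moments are comparable to
\begin{equation}
\int_0^1\Big(\frac{a^{\delta-1}}{m}+\frac{a^{2k-\nu-1}}{m^k}\Big)\dd a,\qquad
\int_0^1\Big(\frac{a^{\delta-1}}{m^2}+\frac{a^{4k-2\nu-\delta-1}}{m^{2k}}\Big)\dd a.
\end{equation}
The substitution $a=\varepsilon t$ shows that the second terms are $\asymp\varepsilon^{-\nu}$ and $\asymp\varepsilon^{-2\nu-\delta}$. The first terms are $O(\varepsilon^{\delta-2}+|\log\varepsilon|)$ and $O(\varepsilon^{\delta-4}+|\log\varepsilon|)$, which are of no larger order because $\nu+\delta\ge2$. Hence $P\asymp\varepsilon^{-\nu}$ and $D\asymp\varepsilon^\delta$.

Passing to real forms averages the moments at $\pm\omega$. This changes nothing if $\omega_C=0$. Otherwise the terms from $-\omega$ are bounded near $\omega_C$, so the exponents are unchanged.

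\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

\paragraph{The ceiling.}
The Stieltjes transform of $\rho_1$ is $2(w-\sqrt{w^2-1})$. It gives the critical spectrum of Ref.~\cite{GH} as $P(\omega)=F(\omega-\kappa)+F(-\omega-\kappa)$, where
\begin{equation}
F(t)=\frac{|\im\sqrt{w^2-1}|}{|t|}-\frac1{1+\kappa^2},\qquad w=1+\frac{(\kappa-\iu)t}{1+\kappa^2}.
\end{equation}
Thus $P$ is admissible. On each side of $\kappa$ we have $P(\kappa+t)=|t|^{-1/2}A_\pm(t)+B(t)$, with $A_\pm$ and $B$ analytic near zero and $A_\pm(0)=q_\pm$.

Fix a sign, write $\beta=\beta_\pm$, and note that $q_\pm/q_\mp=\tan\beta$. As $\varepsilon\downarrow0$, the functions $u(\kappa\pm\varepsilon y)/u(\kappa\pm\varepsilon)$ converge to $\sqrt y$ for $y\ge0$ and to $\sqrt{-y}\,\tan\beta$ for $y<0$. The convergence is locally uniform, and it holds with two derivatives near $y=1$. The functions are also $O(|y|^{1/2}+\varepsilon^{3/2}y^2)$ on the whole line. The rescaled quotients in Eq.~\eqref{eq:ceiling} therefore converge locally uniformly, and for large $|y|$ they are at most $O(1/|y|)+O(\varepsilon^{3/2})$.

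The limiting quotient is negative for $y\ge0$. At $y=-\tan^2\phi$, with $0<\phi<\pi/2$, it equals
\begin{equation}
\frac{\tan\beta\tan\phi+(\tan^2\phi-1)/2}{(1+\tan^2\phi)^2}=\frac{\cos^2\phi\,\cos(\pi-\beta-2\phi)}{2\cos\beta}.
\end{equation}
By concavity of $\log\cos$, its maximum is at $\phi=(\pi-\beta)/3$. The maximum is positive, so the suprema converge to it. Undoing the scaling gives $d_\pm^\star=2q_\pm\cos\beta/\cos^3[(\pi-\beta)/3]$. Together with Eq.~\eqref{eq:known}, this is Eq.~\eqref{eq:ratio}.

\paragraph{Real networks.}
Fix $0<t<1$. Take $\omega_0=\kappa\pm\varepsilon$, $d=(1-t)D^\star(\omega_0)$, and $p$ as in Eq.~\eqref{eq:p}. Then
\begin{equation}
p(\omega)-u(\omega)\ge\frac{t(\omega-\omega_0)^2}{d},\qquad a^2+(\omega_0-b)^2=d\,u(\omega_0)=O(\varepsilon^2). \label{eq:gap}
\end{equation}
As $\varepsilon\to0$ we have $b\to\kappa$ and $d\to0$, so $u(\omega)/p(-\omega)\to0$ uniformly on $\omega\ge0$.

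The function $u(\omega)[1/p(\omega)+1/p(-\omega)]$ exceeds one at $\omega_0$ and tends to $2d$ at infinity. For small $\varepsilon$ it therefore attains a maximum $m$ at some $\omega_1\ge0$. Since $u\le p$, we get $m\to1$ and $u(\omega_1)/p(\omega_1)\to1$. Equation~\eqref{eq:gap} then gives $(\omega_1-\omega_0)^2=o\big(\varepsilon^2+(\omega_1-\omega_0)^2\big)$, that is, $\omega_1-\omega_0=o(\varepsilon)$.

Apply Lemma~\ref{lem:fill} at $\omega_1$ to two atoms of mass $d/m$ at $a\pm\iu b$. It yields real networks with $\lim D_N(\omega_1)\ge d/m\sim(1-t)d_\pm^\star|\omega_1-\kappa|^{3/2}$. Since $t$ is arbitrary, the lemma follows.

\section{Entropy and equal-time dimensionality}\label{app:max}

\subsection{Proof of Lemma~\ref{lem:cov}}

Put
\begin{equation}
\gamma=\frac{1+\iu\kappa}2,\quad \zeta=s+\iu\kappa(1+s),\quad G=(L+\zeta)^{-1},\quad B=I+2sC,\quad U_s=CB^{-1}.
\end{equation}
Equation~\eqref{eq:lyap} gives $(L+\zeta)C+C(L+\zeta)^*=B$, hence $GBG^*=GC+CG^*$. Also $2\Tr_N[\Pi Y]=\Tr_NY$ for every real symmetric $Y$. Expanding the square and using $\gamma-|\gamma|^2=\gamma^2$, we find
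\begin{equation}
\begin{aligned}
\mathcal E(s)&:=2\big\|\Pi(U_s-\gamma G)B^{1/2}\big\|_2^2\\
&=\Tr_N[CU_s]-2\re[\gamma\hat c(\zeta)]+2|\gamma|^2\re\hat c(\zeta)\\
&=\Tr_N[CU_s]-2\re[\gamma^2\hat c(\zeta)].
\end{aligned} \label{eq:deficit}
\end{equation}
This proves Eq.~\eqref{eq:cov}. For $L=I-(I+\kappa E)H$ we have $U_s=\frac12(1+s-H)^{-1}$ and $\Pi(L+\zeta)=2\gamma(1+s-H)\Pi$. All these matrices commute, so $\mathcal E(s)=0$.

\subsection{Proof of Theorem~\ref{thm:max}(a)}

The Stieltjes transform of $\rho_\eta$ is $2(w-\sqrt{w^2-\eta^2})/\eta^2$. Evaluating, differentiating and integrating it gives, for $\lambda=1/[2(1-h)]$,
\begin{equation}
\begin{gathered}
\int\lambda\,\dd\rho_\eta=\frac1{1+r},\qquad m_2:=\int\lambda^2\,\dd\rho_\eta=\frac1{2r(1+r)},\\
\int\log\lambda\,\dd\rho_\eta=-\log(1+r)-\frac{1-r}{2(1+r)},
\end{gathered}
\end{equation}
with $m_2=\infty$ at $\eta=1$. So the bounds in Eq.~\eqref{eq:max} are the block-GOE values.

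Let $\ell_N(s)$ be the right-hand side of Eq.~\eqref{eq:cov}. Since $|c_N|\le c_N(0)$, dominated convergence and Eq.~\eqref{eq:cgoe} give, for $s>0$,
\begin{equation}
\ell_N(s)\to\ell(s)=\int\frac{\lambda^2}{1+2s\lambda}\,\dd\rho_\eta.
\end{equation}
Hence $\liminf\Tr_N[C^2]\ge\ell(s)$. Letting $s\downarrow0$ proves the first bound.

For the entropy, use $\log\lambda=\int_0^\infty[2\lambda/(1+2s\lambda)-2/(1+2s)]\,\dd s$. Since $U_s=C-2sCU_s$, we have $\Sigma_N=\int_0^\infty f_N(s)\,\dd s$ with
\begin{equation}
f_N(s)=2\Tr_NU_s-\frac2{1+2s}=2c_N(0)-4s\,\ell_N(s)-4s\,\mathcal E_N(s)-\frac2{1+2s}.
\end{equation}
Let $f(s)=2/(1+r)-4s\ell(s)-2/(1+2s)$. As $\int|\log\lambda|\,\dd\rho_\eta<\infty$, Fubini's theorem shows that $f$ is integrable, with integral $\int\log\lambda\,\dd\rho_\eta$. For every $s>0$,
\begin{equation}
f_N(s)=f(s)-4s\,\mathcal E_N(s)+o(1),\qquad f_N(s)\le\min\Big\{2c_N(0),\frac1{s(1+2s)}\Big\}. \label{eq:fN}
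\end{equation}
By dominated convergence the positive part of $f_N-f$ tends to zero in $L^1$. This proves the second bound.

\subsection{Proof of Theorem~\ref{thm:max}(b)}

We omit the index $N$ on matrices and write $X\approx Y$ for $\|X-Y\|_2\to0$. Let $\|L\|\le\Lambda$ and $K=C^{-1}$. Evaluating Eq.~\eqref{eq:lyap} on an eigenvector of $C$ gives $\|K\|\le2\Lambda$.

It suffices to show that the eigenvalue distribution of $I-K/2$ converges to $\rho_\eta$ and that
\begin{equation}
[K,E]\approx0,\qquad L\approx\tfrac12K(I+\kappa E)-\kappa E. \label{eq:goal}
\end{equation}
Indeed, $H=I-(K+E^\top KE)/4$ is symmetric and commutes with $E$. Equation~\eqref{eq:goal} gives $H\approx I-K/2$ and then Eq.~\eqref{eq:rigid}.

Suppose that $\mathcal E_N(s)\to0$ for some bounded choice of $s$. Since $B\ge I$, we get $\Pi U_s\approx\gamma\Pi G$. Multiply on the right by $L+\zeta$ and add the complex conjugate relation. The result is
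\begin{equation}
U_sL+\big(s+\kappa(1+s)E\big)U_s\approx\tfrac12(I+\kappa E). \label{eq:star}
\end{equation}

\paragraph{Maximal entropy.}
Here $\int(f_N-f)\to0$, so $f_N\to f$ in $L^1$. Every subsequence has a further subsequence that converges almost everywhere, and it is enough to argue along that one. Convergence of $\Tr_NU_s=\Tr_N[(K+2s)^{-1}]$ for almost every $s$ identifies the limiting eigenvalue distribution of $K$ as the law of $2(1-h)$ under $\rho_\eta$.

By Eq.~\eqref{eq:fN}, there are distinct $s_1,s_2>0$ with $\mathcal E_N(s_j)\to0$. For either value, multiplying Eq.~\eqref{eq:star} on the left by $K+2s$ gives
\begin{equation}
L\approx\tfrac12K(I+\kappa E)-\kappa E-\kappa(1+s)[K,E]U_s. \label{eq:twostar}
\end{equation}
Subtract the two relations and use
\begin{equation}
(1+s_1)U_{s_1}-(1+s_2)U_{s_2}=(s_1-s_2)(K-2)U_{s_1}U_{s_2}.
\end{equation}
Since $\kappa>0$ and the $U_{s_j}^{-1}$ are bounded, $[K,E](K-2)\approx0$. The matrix $[K,E]$ is symmetric, so transposing and subtracting gives $[K,[K,E]]\approx0$. Therefore
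\begin{equation}
\|[K,E]\|_2^2=-\Tr_N\big(E\,[K,[K,E]]\big)\to0.
\end{equation}
Equation~\eqref{eq:twostar} now gives Eq.~\eqref{eq:goal}.

\paragraph{Maximal dimensionality.}
Here $\Tr_N[C^2]\to m_2<\infty$. Choose $s=s_N\to0$ so slowly that $\ell_N(s_N)\to m_2$. Since $\Tr_N[C^2]\ge\Tr_N[CU_s]=\ell_N(s)+\mathcal E_N(s)$, we obtain $\mathcal E_N(s_N)\to0$ and
\begin{equation}
\|C-U_s\|_2^2\le\Tr_N[C(C-U_s)]\to0.
\end{equation}
Equation~\eqref{eq:star} becomes
\begin{equation}
\Delta:=CL+\kappa EC-\tfrac12(I+\kappa E)\approx0.
\end{equation}

By Eq.~\eqref{eq:lyap}, $\Omega=LC-I/2$ is antisymmetric. It satisfies $C\Omega=\kappa E(C/2-C^2)+\Delta C$. Subtract the transposed equation, and work in a real orthonormal eigenbasis of $C$ with eigenvalues $\lambda_i$. This gives
\begin{equation}
\Omega_{ij}=\kappa E_{ij}\Big[\frac12-\frac{\lambda_i+\lambda_j}2-\frac{(\lambda_i-\lambda_j)^2}{2(\lambda_i+\lambda_j)}\Big]+\frac{\lambda_j\Delta_{ij}-\lambda_i\Delta_{ji}}{\lambda_i+\lambda_j}.
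\end{equation}
The last term defines a matrix whose $\|\cdot\|_2$ norm is at most $2\|\Delta\|_2$. Multiply by $E_{ij}/N$ and sum. Since $E$ is orthogonal and $c_N'(0)=-\frac12+\iu\Tr_N[E\Omega]$,
\begin{equation}
-\im c_N'(0)=\kappa\Big(\frac12-c_N(0)\Big)-\frac{\kappa}{2N}\sum_{i,j}E_{ij}^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}+o(1). \label{eq:sumrule}
\end{equation}

The functions $c_N$ extend to entire functions bounded by $2c_N(0)e^{\Lambda|\tau|}$. By Vitali's theorem all their derivatives at zero converge to those of $c_{\eta,\kappa}$. Equation~\eqref{eq:cgoe} gives $-\im c_{\eta,\kappa}'(0)=\kappa(\frac12-c_{\eta,\kappa}(0))$, so the term containing the sum in Eq.~\eqref{eq:sumrule} tends to zero. As $\lambda_i\ge1/(2\Lambda)$, it follows that
\begin{equation}
\|[K,E]\|_2^2=\frac1N\sum_{i,j}E_{ij}^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i^2\lambda_j^2}\to0.
\end{equation}
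The matrix $Y=L-\frac12K(I+\kappa E)+\kappa E$ has bounded operator norm and equals $K\Delta-\kappa[K,E]C$. Hence
\begin{equation}
\|Y\|_2^2\le\|Y\|\big(\|K\Delta\|_2+\kappa\|[K,E]\|_2\|C\|_2\big)\to0,
\end{equation}
which proves Eq.~\eqref{eq:goal}.

Finally, Eq.~\eqref{eq:goal} gives $\Pi(L+\iu\kappa)^{j+1}\approx\gamma^{j+1}\Pi K^{j+1}$ for each integer $j\ge0$. Since $\|C\|_2$ is bounded,
\begin{equation}
\gamma^{j+1}\Tr_N[K^j]+o(1)=(\iu\kappa-\partial_\tau)^{j+1}c_N(0)\to\gamma^{j+1}\int[2(1-h)]^j\,\dd\rho_\eta.
\end{equation}
This identifies the limiting eigenvalue distribution of $K$ and completes the proof.

\section{Higher moments}\label{app:mom}

\subsection{Below the threshold}

Assume $0\le\theta\le\pi/k$. We first bound the numerical range of a product. For rank-one projections the bound belongs to the theory of Bargmann invariants~\cite{zhang,xu}, and products of two projections are treated in Ref.~\cite{klaja}. The angle $\pi/k$ is also familiar from the cyclic monotonicity of plane rotations~\cite{asplund}.

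\begin{lemma}\label{lem:cycle}
Let $V_1,\dots,V_{k-1}$ satisfy $V_j+V_j^*=2V_j^*V_j$. For every unit vector $y_0$,
\begin{equation}
\re\big[e^{\iu k\theta}\,y_0^*V_{k-1}\cdots V_1y_0\big]\le\cos^k\theta.
\end{equation}
\end{lemma}

\begin{proof}
Put $y_j=V_jy_{j-1}/\cos\theta$. The hypothesis gives $\re(y_j^*y_{j-1})=\cos\theta\,\|y_j\|^2$ for $1\le j<k$. The unitary map
\[
T(y_0,\dots,y_{k-1})=(e^{\iu k\theta}y_{k-1},y_0,\dots,y_{k-2})
\]
satisfies $T^k=e^{\iu k\theta}I$. Its eigenvalues have real parts $\cos(\theta+2\pi m/k)$ with $m$ an integer, and these are at most $\cos\theta$. Hence
\[
\re(e^{\iu k\theta}y_0^*y_{k-1})+\sum_{j=1}^{k-1}\re(y_j^*y_{j-1})\le\cos\theta\sum_{j=0}^{k-1}\|y_j\|^2.
\]
The terms with $j\ge1$ cancel. Multiplying by $\cos^{k-1}\theta$ gives the claim.
\end{proof}

Consider the complex network $L_c$ of a rotation-invariant network. In this subsection $C$ denotes its $n\times n$ covariance, which has the same normalized moments as the real one. Define $V$ by $(L_c+\iu\kappa)^{-1}=2CV$. Equation~\eqref{eq:lyap} gives $V+V^*=2VV^*$. So $2V-I$ is unitary, and every unitary conjugate of $V$ satisfies the hypothesis of Lemma~\ref{lem:cycle}.

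We collect the powers of $C$ by complex interpolation, a method used for other trace inequalities in Ref.~\cite{sutter}. For $t\in\mathbb R^{k-1}$ with $t_j\ge0$ and $\sum t_j=k$, let
\begin{equation}
\Phi(t)=\sup_{y\in\mathbb R^{k-1},\ \sum y_j=0}\re\Big(e^{\iu k\theta}\,\Tr_n\big[C^{t_1+\iu y_1}V\cdots C^{t_{k-1}+\iu y_{k-1}}V\big]\Big).
\end{equation}
Hadamard's three-lines theorem, applied along segments to the exponential of the expression in parentheses, shows that $\Phi$ is convex on this simplex.

At a vertex, cyclicity and $\sum y_j=0$ turn the trace into $\Tr_n[C^kV_{k-1}\cdots V_1]$, where each $V_j$ is a conjugate of $V$ by an imaginary power of $C$. Applying Lemma~\ref{lem:cycle} to the eigenvectors of $C$ gives $\Phi\le\cos^k\theta\,\Tr_n[C^k]$ at the vertices, and hence everywhere.

Take $t=(2,1,\dots,1)$ and $y=0$. The trace is then $2^{1-k}\Tr_n[(L_c+\iu\kappa)^{1-k}C]$. Since $c(\tau)=\Tr_n[e^{-\tau L_c}C]$, we obtain
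\begin{equation}
\Tr_n[C^k]\ \ge\ \frac{2^{1-k}}{(k-2)!}\,\re\Big[(1+\iu\kappa)^k\int_0^\infty\tau^{k-2}e^{-\iu\kappa\tau}c(\tau)\,\dd\tau\Big]. \label{eq:kbound}
\end{equation}
The matrix $Z=C^{-1/2}L_cC^{1/2}$ satisfies $Z+Z^*=C^{-1}$, and $c(\tau)=\Tr_n[e^{-\tau Z}C]$. Thus $|c(\tau)|\le c(0)e^{-\tau/(2\|C\|)}$, and we may pass to the limit in Eq.~\eqref{eq:kbound}. For $c=c_{\eta,\kappa}$ its right-hand side equals that of Eq.~\eqref{eq:mom}.

\subsection{Above the threshold}\label{app:above}

Let $\mu$ be the image of $\rho_\eta$ under $h\mapsto1-(1+\iu\kappa)h$, and let $\sigma$ be as in Appendix~\ref{app:normal}. Its support is a segment of the ray $\arg(z+\iu\kappa)=\theta$. On $\re z>0$, define
\begin{equation}
v(z)=(\re z)^{1-k},\qquad \varphi(z)=\re\big[(1+\iu\kappa)^k(z+\iu\kappa)^{1-k}\big].
\end{equation}
On that ray $\varphi=v$, and the expression in brackets has the real derivative $(1-k)(\re z)^{-k}$. So the harmonic function $\varphi$ has the same value and gradient as $v$ there.

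If $\theta>\pi/k$, then $\theta'=\theta-2\pi/k$ satisfies $|\theta'|<\theta$. At any point $z_*$ with $\arg(z_*+\iu\kappa)=\theta'$,
\begin{equation}
\varphi(z_*)=\frac{\cos^k\theta'}{\cos^k\theta}\,v(z_*)>v(z_*). \label{eq:viol}
\end{equation}
Choose a closed disk $\mathcal B$ in $\re z>0$, centered on the real axis, whose interior contains $z_*$ and the segment. Below, $\chi$ ranges over real harmonic polynomials.

Consider the sublinear functional $f\mapsto\inf\{\int\chi\,\dd\sigma:\chi\ge f\text{ on }\mathcal B\}$ on real continuous functions. By the Hahn--Banach theorem it dominates a linear functional that agrees with it at $-v$. That functional is positive, so it is a measure $\sigma'$ on $\mathcal B$. It satisfies
\begin{equation}
\int\chi\,\dd\sigma'=\int\chi\,\dd\sigma\ \text{ for all }\chi,\qquad \int v\,\dd\sigma'=\sup_{\chi\le v\text{ on }\mathcal B}\int\chi\,\dd\sigma\le\int v\,\dd\sigma. \label{eq:hb}
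\end{equation}

Suppose that the last inequality is an equality. Then there are $\chi_m\le v$ with $\int(v-\chi_m)\,\dd\sigma\to0$. They are bounded above, and no subsequence tends to $-\infty$ uniformly on the segment. By Harnack's inequality, a subsequence converges locally uniformly in the open disk to a harmonic function $\chi_\infty\le v$. This limit equals $v$ on the segment, and so has the same gradient there. The harmonic function $\chi_\infty-\varphi$ then vanishes with its gradient on a segment, and is therefore zero. This contradicts Eq.~\eqref{eq:viol}.

Hence $\int v\,\dd\sigma'<\int v\,\dd\sigma$. Since $\re z$ is harmonic, $\dd\mu'=2\re z\,\dd\sigma'$ is a probability measure. Polynomial approximation and Eq.~\eqref{eq:hb} give $\int e^{-\tau z}\dd\sigma'=c_{\eta,\kappa}(\tau)$. By Eq.~\eqref{eq:normal}, the normal networks built from $\mu'$ violate Eq.~\eqref{eq:mom}. Their eigenvalues lie in $\mathcal B$, so $\|L_N\|$ and $\|C_N\|$ are bounded. This completes the proof of Theorem~\ref{thm:mom}.

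\subsection{Proof of Remark~\ref{rem:range}}\label{app:rem}

Spread the mass of $\sigma$ at each point $z$ uniformly over the circle of radius $t\re z$ about $z$, where $0\le t<1$. Integrals of harmonic functions are unchanged, including those that give $c(\tau)$ and the mass of $\mu$. The integral of $1/\re z$ is multiplied by $(1-t^2)^{-1/2}$. By Eq.~\eqref{eq:normal}, the limit of $\Deq_N$ is multiplied by $\sqrt{1-t^2}$. This proves the first claim.

For the second claim, repeat the Hahn--Banach argument of Appendix~\ref{app:above} with $k=2$, replacing $\sigma$ by its average with its mirror image in the real axis. Equality in Eq.~\eqref{eq:hb} would force $\chi_\infty(z)$ to equal both $\varphi(z)$ and $\varphi(\bar z)$. For $\kappa>0$ these functions differ, since they are singular at $-\iu\kappa$ and $\iu\kappa$ respectively. The inequality is therefore strict. The real forms built from $\sigma'$ have $\re c_N\to\re c_{\eta,\kappa}$ and $\lim\Tr_N[C_N^2]<m_2$.

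\end{document}
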